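# How Many Rounds Does Active Learning Need? Minimax Rates for Multinomial Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax excess risk of pool-based active learning for well-specified $c$-class logistic regression with Gaussian features. The learner must return a parameter, and the true parameter is unrestricted. With $n$ labels, requested in $r$ rounds from a pool of $m$ points in dimension $d\ge3$, the risk is

$$\frac dn+\max\Big\{\frac dm,\Big(\frac dn\Big)^r\Big\}^{1/2^{c-2}}$$

up to logarithmic factors, for fixed $c$ and $r$. In passive learning, every additional class therefore halves the exponent. To reach the rate predicted by the Fisher information ratio uniformly in the parameter, $2^{c-2}$ rounds are necessary, and they are sufficient when the pool is large enough.

## 1 Introduction

Let $p(x)$ be the distribution of unlabeled points and $q(x)$ the distribution of the points selected for labeling. Let $\mathbf H_p$ and $\mathbf H_q$ be the corresponding Fisher information matrices of a multinomial logistic model. Chen and Biros [1] bound the excess risk of maximum likelihood above and below by multiples of $\mathrm{FIR}/n$, where $\mathrm{FIR}=\mathrm{Trace}(\mathbf H_q^{-1}\mathbf H_p)$ is the *Fisher information ratio*. Their algorithm FIRAL minimizes this ratio over several rounds, whose number is left as a tuning parameter.

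The choice $q=p$ gives $\mathrm{FIR}=d(c-1)$ for every true parameter $\theta^*$. However, the bounds of [1] start only at a sample size that depends on $\theta^*$. We ask whether a better estimator removes this dependence, and if not, how many rounds of active learning do. Our first result (Theorem 2 in §3) shows that no estimator removes it in passive learning once $c\ge3$. Our second result (Theorem 5 in §4) is an algorithm that matches the lower bound for every number of rounds and every pool size.

We discuss the closest work. Chaudhuri et al. [2] show that two rounds give a nearly optimal FIR rate, and Ge et al. [3] prove minimax optimality of the FIR rate under covariate shift. Both require regularity constants and a sample that is large in terms of them. For two classes and Gaussian features, Chardon, Lerasle and Mourtada [4] improve on [5] and show that maximum likelihood has excess risk of order $d/n$ as soon as $n$ exceeds a multiple of $(1+|\theta^*|)d$.

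Learners that return a parameter are called *proper*. Hazan, Koren and Levy [6] prove slow rates for proper binary logistic regression using adversarially chosen distributions. Foster et al. [7] and Mourtada and Gaïffas [8] obtain fast rates by predicting outside the model. In our lower bound the model is correct, the features are standard Gaussian, and the obstruction is absent for two classes. To our knowledge, an exponent depending on the number of classes has not been identified before in this model.

The proofs build on several earlier ideas. Ahmed [9] observed that a three-class softmax model cannot exactly represent a T-shaped boundary. We quantify the cost of approximating such a boundary and chain $c-2$ of them. The resulting repeated squaring resembles Khachiyan's example in semidefinite programming (see [10]). Our selection rule is a multiclass form of margin-based sampling [11], and its analysis adapts the Macbeath-region argument for polytopes of Bárány and Larman [12].

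**Our Contributions.** ❶ In §3 we give the minimax rate and prove the lower bound. In passive learning, an accuracy that is only polynomially small in $c$ requires a sample that is doubly exponential in $c$. ❷ In §4 we attain the rate, using an uncertainty score and a compression of the fitted parameter along a minimum spanning tree. ❸ We deduce the exact number of rounds needed for the FIR rate (Corollary 4).

## 2 Problem Formulation

A parameter is a tuple $\theta=(\theta_1,\dots,\theta_c)$ of vectors in $\mathbb R^d$. It gives class $i$ the probability

$$h_i(x,\theta)=\frac{e^{\theta_i\cdot x}}{\sum_je^{\theta_j\cdot x}}.$$

Only the differences $\theta_{ij}\triangleq\theta_i-\theta_j$ matter. We take $p=\mathcal N(0,\mathbf I_d)$, and labels follow $h(x,\theta^*)$. The expected loss and the excess risk are

$$L(\theta)\triangleq-\mathbb E\log h_y(x,\theta),\qquad R(\theta)\triangleq L(\theta)-L(\theta^*)=\mathbb E_{x\sim p}\,\mathrm{KL}\big(h(x,\theta^*)\,\|\,h(x,\theta)\big).$$

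**Notation.** We write $|\cdot|$ for the Euclidean norm and $p(S)$ for the Gaussian measure of $S$. Define

$$\mathrm{TV}_x(\theta,\theta')\triangleq\tfrac12\sum_i|h_i(x,\theta)-h_i(x,\theta')|,\qquad \mathrm{He}_x(\theta,\theta')\triangleq\sum_i\Big(\sqrt{h_i(x,\theta)}-\sqrt{h_i(x,\theta')}\Big)^2 .$$

These satisfy $\mathrm{TV}_x^2\le\mathrm{He}_x\le2\,\mathrm{TV}_x$. The *disagreement* at level $\tau$ is

$$\mathrm{dis}_\tau(\theta,\theta')\triangleq p\{x:\mathrm{TV}_x(\theta,\theta')\ge\tau\}.$$

**Active learning.** The pool consists of $m$ independent points from $p$, each with one hidden label. In each of $r$ rounds, the learner requests a batch of labels. The batch may depend on the pool, the earlier labels and internal randomness. An initial labeled set counts as a round. After at most $n$ labels in total, the learner returns a parameter $\widehat\theta$. The minimax risk is

$$\mathcal R(n,m,r)\triangleq\inf_{\text{learners}}\ \sup_{\theta^*}\ \mathbb E\,R(\widehat\theta).$$

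Passive learning is the case $m=n$. Throughout, $c\ge2$, $r\ge1$ and $3\le d\le n\le m$. The letter $C$ denotes constants depending only on $c$ and $r$. We consider two problems.

- **Problem 1:** How small can $\mathcal R(n,m,r)$ be, and when is it of order $d/n$?
- **Problem 2:** Which selection rule and estimator attain it?

## 3 Excess Risk Bounds

Our main result answers Problem 1.

**Theorem 1.** *Let $\delta=\max\{d/m,(d/n)^r\}$. Then*

$$\frac1C\Big(\frac{d}{n\log m}+\delta^{1/2^{c-2}}\Big)\le\mathcal R(n,m,r)\le C(\log m)^C\Big(\frac dn+\delta^{1/2^{c-2}}\Big).$$

The upper bound is Theorem 5. The lower bound combines the next two statements, which are proved in Appendices A and B.

**Theorem 2.** *Let $N=\min\{9m/d,\,(9n/d)^r\}$. There is a universal constant $\kappa_0>0$ such that*

$$\mathcal R(n,m,r)\ge\kappa_0\,c^{-14}\,N^{-1/2^{c-2}}.$$

**Proposition 3.** $\mathcal R(n,m,r)\ge d/(Cn\log m)$.

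The passive rates for $c=2,3,4,5$ are thus $d/n$, $(d/n)^{1/2}$, $(d/n)^{1/4}$ and $(d/n)^{1/8}$, up to logarithms. Two further consequences are immediate.

**Corollary 4.**

1. *A passive learner whose worst-case expected excess risk is at most $\kappa_0c^{-14}/2$ needs $n\ge\frac d9\,2^{2^{c-2}}$ labels.*
2. *Fix $c,d,r$ and $s\ge1$, and let $m=\lceil n^s\rceil$. As $n\to\infty$,*
$$\mathcal R(n,m,r)=n^{-\min\{1,\ r/2^{c-2},\ s/2^{c-2}\}+o(1)}.$$
*In particular, the rate $n^{-1+o(1)}$ is attainable if and only if $r\ge2^{c-2}$ and $s\ge2^{c-2}$.*

**Why the exponent halves.** Informally, a proper learner protects itself against uncertainty about a boundary by limiting the size of its weights. Suppose the labels are nearly noiseless and the target risk is $\epsilon$. The boundary between classes 1 and 2 needs weights of size $B_2\approx1/\epsilon$.

If class 3 meets these two classes in a T, its two boundaries with them should be collinear. In a softmax model they form an angle of order $B_2/B_3$, which costs $B_2^2/B_3$ in risk. So $B_3\ge B_2^2/\epsilon$ up to constants, and a chain of such junctions forces $B_c\approx\epsilon^{1-2^{c-1}}$. An angular error $\delta$ in the last boundary then costs $B_c\delta^2$, so that boundary must be located to precision $\epsilon^{2^{c-2}}$. Each round improves the precision by a factor of about $d/n$ at best.

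**Improper predictors.** A predictor that may leave the model attains $d/n$, up to logarithms, from passive data for every fixed $c$ (see the end of Appendix C). The slow rate is therefore the price of returning a parameter. It already occurs for true parameters of norm at most $CN^c$, so the logarithmic dependence on the norm obtained in [7] has no proper counterpart here.

## 4 Active Learning via Localization and Compression

We now turn to Problem 2. Let $\Lambda=C_0\log m$, where $C_0$ is sufficiently large in terms of $c$ and $r$. We write $A\lesssim B$ for $A\le\Lambda^CB$.

The algorithm has two steps. It first fits a parameter whose disagreement with $\theta^*$ is small (§4.1). This parameter can be very overconfident on a small set, so the algorithm then compresses it (§4.2). All proofs are in Appendix C.

**Theorem 5.** *For every $\theta^*$, the output of Algorithm 1 satisfies $\mathbb E\,R(\widehat\theta)\lesssim d/n+\delta^{1/2^{c-2}}$, with $\delta$ as in Theorem 1.*

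### 4.1 Selection rule

We score a point by the fraction of the population whose pairwise margins are all no larger than its own:

$$\mu_\theta(x)\triangleq p\{z:\ |\theta_{ij}\cdot z|\le|\theta_{ij}\cdot x|\ \text{ for all }i,j\}.$$

Few points have a small score, and a nearby model can disagree with $\theta$ essentially only at those points.

**Lemma 6.** *The following hold for all $\theta,\theta'$.*

1. *If $s\ge1/m$, then $p\{\mu_\theta\le s\}\lesssim s$.*
2. *Let $\tau\in(0,1)$. Outside a set of measure $m^{-20}$, every $x$ with $\mathrm{TV}_x(\theta,\theta')\ge\tau$ satisfies*
$$\mu_\theta(x)\le(\Lambda^3/\tau)^{2c}\,\mathrm{dis}_{4\tau/\Lambda^2}(\theta,\theta')+m^{-20}.$$

### 4.2 Compression

For $\epsilon\in[m^{-6},1]$, define $G_k\triangleq\epsilon^{1-2^k}$. Then $G_0=1$ and $G_k=G_{k-1}^2/\epsilon$. We obtain the following parameter by shortening the edges of a minimum spanning tree of $\theta_1,\dots,\theta_c$.

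**Lemma 7.** *Every $\theta$ has an $\epsilon$-compression $\bar\theta$, with differences in $\mathrm{span}\{\theta_{ij}\}$, that has the following properties.*

1. *For each pair $i,j$, either $\bar\theta_{ij}=\theta_{ij}$, or there are $\lambda\in(0,1)$ and $1\le k\le c-1$ with*
$$|\bar\theta_{ij}-\lambda\theta_{ij}|\le cG_{k-1},\qquad\lambda|\theta_{ij}|\ge G_k .$$
2. *All pairs satisfy $|\bar\theta_{ij}|\le cG_{c-1}$. Moreover, there is a class $o$ such that $|\bar\theta_{ij}|\le cG_{c-2}$ whenever $i,j\ne o$.*
3. $\mathbb E\,\mathrm{TV}_x(\theta,\bar\theta)\lesssim\epsilon$.

**Corollary 8.** *There is a finite set $\Theta$ with $\log|\Theta|\le Cd\log m$ such that every $\theta$ has some $\theta^\circ\in\Theta$ with $\mathbb E\,\mathrm{TV}_x(\theta,\theta^\circ)\lesssim m^{-6}$.*

Let $\delta_t=\max\{d/m,(d/n)^t\}$. The exponents $C_1,\dots,C_{r-1}$ below depend only on $c$ and $r$, and are fixed in Appendix C.5.

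> **Algorithm 1.** (If $n<r$, return $\widehat\theta=0$.)
>
> 1. Split the pool into $r$ blocks of size $\lfloor m/r\rfloor$, and set $A_1=\mathbb R^d$.
> 2. For $t=1,\dots,r$:
>    - Label the first $\lfloor n/r\rfloor$ points of block $t$ that lie in $A_t$, or all of them if there are fewer.
>    - Let $\theta^{(t)}$ maximize over $\Theta$ the likelihood of all labels seen so far.
>    - If $t<r$, set $A_{t+1}=\{x:\mu_{\theta^{(t)}}(x)\le\Lambda^{C_t}\delta_t\}$.
> 3. Return the $\epsilon$-compression of $\theta^{(r)}$, with $\epsilon=\delta_r^{1/2^{c-2}}$.

### 4.3 Performance guarantee

Compression converts small disagreement into small excess risk.

**Proposition 9.** *Let $\delta\in[1/m,1]$, $\epsilon=\delta^{1/2^{c-2}}$ and $J\ge1$. If $\mathrm{dis}_{1/(4c)}(\theta,\theta^*)\le J\delta$, then the $\epsilon$-compression of $\theta$ satisfies*

$$R(\bar\theta)\lesssim\mathbb E\,\mathrm{He}_x(\theta,\theta^*)+J^2\epsilon .$$

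The first round makes the Hellinger term of order $d/n$. By Lemma 6, each later round reduces the disagreement by another factor $d/n$, until the pool is exhausted. Theorem 5 follows from these facts and Proposition 9.

## 5 Conclusions

The Fisher information ratio describes multinomial logistic regression at a fixed parameter. Uniformly over parameters, proper learning has a different rate, whose exponent halves with each class. Active learning restores the FIR rate after exactly $2^{c-2}$ rounds.

The result concerns the population log-loss. It does not address classification error or the loss on the pool itself. We have not optimized the constants or the logarithms, and Algorithm 1 searches an exponentially large set. Whether a polynomial-time method, such as FIRAL with a suitable final estimator, attains the same rate remains open.

# Appendix

Appendices A and B prove the lower bounds, and Appendix C proves the results of §4. Throughout we use the *gap* of class $i$,

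$$g_i(x,\theta)\triangleq\max_j\theta_{ji}\cdot x\ge0,\qquad\text{for which}\qquad e^{-g_i}/c\le h_i\le e^{-g_i}.$$

## A Proof of Theorem 2

Set

$$\xi=\frac1{4cN},\quad\eta=\xi^{1/2^{c-2}},\quad\varrho=\frac1{24c^2},\quad K=128c^2,$$

$$\zeta=\frac{\varrho\xi}{8K},\quad\epsilon_0=\frac{\varrho^6\eta}{32000K},\quad T=\frac{7c^2}{\min\{\zeta,\epsilon_0\}}.$$

Since $(4c)^{1/2^{c-2}}\le8$, it suffices to prove $\mathcal R\ge\epsilon_0/2$. We use the fact that the sine of the angle is a metric on lines through the origin.

**Step 1. The instances.** Let $\Omega$ be the ball of radius $1/(2c^2)$ in $\mathrm{span}(e_3,\dots,e_d)$, and let $a_k=k/c$. For $\omega\in\Omega$ and $2\le k\le c$, define

$$f_k=2a_ke_1-e_2-a_k^2e_3+\mathbf 1_{\{k=c\}}\,\omega,\qquad w_k=f_k/|f_k|.$$

Then $1\le|f_k|\le\sqrt7$. The true parameter is $\theta^\omega_1=0$ and $\theta^\omega_k=T^kf_k$. It approximates the decision list $y(x)$ that returns the largest $k$ with $f_k\cdot x>0$, or $1$ if there is none.

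The entropy of $h(x,\theta)$ equals $\log\sum_ie^{-g_i}+\sum_ih_ig_i$. This is at most $\sum_{i<j}(1+|\theta_{ij}\cdot x|)e^{-|\theta_{ij}\cdot x|}$. We have $|\theta^\omega_{ij}|\ge T$ for $i\ne j$, and $\int(1+|u|)e^{-|u|}du=4$. Hence

$$L(\theta^\omega)\le c^2/T\le\epsilon_0 .$$

In steps 2–4 we fix $\omega$ and any $\theta$ with $R(\theta)\le\epsilon_0$, normalized by $\theta_1=0$. Thus $L(\theta)\le2\epsilon_0$. We will prove

$$\sin\angle(\theta_c,f_c)\le\frac{\xi}{11c}.\tag{1}$$

Project every $\theta_i$ onto $V=\mathrm{span}(e_1,e_2,e_3,\omega,\theta_c)$. This does not change $\theta_c$. The component of $x$ orthogonal to $V$ is centered and independent of the other component and the label, so by Jensen's inequality $L(\theta)$ does not increase. We may therefore work in $V$, where $\dim V\le5$.

**Step 2. Pieces of boundary.** Let $2\le k\le c$ and $j\in\{1,k-1\}$. Put $s=a_k$ if $j=1$, and $s=a_{k-1}$ otherwise. Let $z=se_1+z_2e_2+e_3$, with $z_2$ determined by $f_k\cdot z=0$. Then $|z_2|\le9/8$ and

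$$f_l\cdot z=(s-a_k)^2-(s-a_l)^2+\omega_3\big(\mathbf 1_{\{l=c\}}-\mathbf 1_{\{k=c\}}\big).$$

Consequently $f_l\cdot z\le-1/(2c^2)$ for all $l>j$ with $l\ne k$. If $j\ge2$, we also have $f_j\cdot z\ge1/(2c^2)$.

On the ball of radius $\sqrt5\varrho$ about $z$, each $f_l\cdot x$ differs from $f_l\cdot z$ by less than $6\varrho=1/(4c^2)$. So on this ball $y(x)=k$ when $w_k\cdot x>0$, and $y(x)=j$ when $w_k\cdot x<0$. On the same ball, $|x|\le2$, $|f_l\cdot x|\le6$, and the Gaussian density of $V$ is at least $10^{-3}$.

Suppose in addition that $|w_k\cdot x|\ge\zeta$, and write $y=y(x)$. Then $f_l\cdot x\le-\zeta$ for $l>y$, and $f_y\cdot x\ge\zeta$ if $y\ge2$. Since $T\zeta\ge7$, the true logit of $y$ exceeds every other by at least $T$. Thus $h_y(x,\theta^\omega)\ge1/2$.

**Step 3. The cost of one boundary.** For the same $k$ and $j$, let $v=\theta_{kj}$. Let $v^\perp$ be its component orthogonal to $w_k$, and let $u=1+|v^\perp|$. We claim that

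$$|v|\ge K\min\{u/\xi,\ u^2/\eta\}\ge Ku.\tag{2}$$

Take a cube with center $z$ and half-side $\varrho$, with one axis along $w_k$ and another along $v^\perp$ if $v^\perp\ne0$. Write its points as $\bar x+tw_k$ with $\bar x\perp w_k$. Put $\beta=\varrho|v^\perp|/2$. At least half of the points $\bar x$ satisfy $|v^\perp\cdot\bar x|\ge\beta$, and these have volume at least $8\varrho^4$.

The loss of label $k$ is at least $\log(1+e^{-v\cdot x})$, and that of label $j$ is at least $\log(1+e^{v\cdot x})$. So for each such $\bar x$ there is a sign of $t$ for which the loss of $y(x)$ is at least $\log(1+e^{\beta-|v||t|})$.

Let $t_0=(1+\beta)/(2|v|)\in(0,\infty]$. Because $\log(1+e^a)\ge\log2+a/2$, this loss is at least $(1+\beta)/4$ when $|t|\le t_0$. By step 2,

$$2\epsilon_0\ge\tfrac12\cdot10^{-3}\cdot8\varrho^4\cdot\tfrac{1+\beta}4\big(\min\{\varrho,t_0\}-\zeta\big),$$

which rearranges to

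$$(1+\beta)\big(\min\{\varrho,t_0\}-\zeta\big)\le\frac{\varrho^2\eta}{16K}.$$

Since $\zeta\le\varrho/2$, this forces $t_0<\varrho$. Note that $1+\beta\ge\varrho u/2$. There are two cases.

- If $t_0\le2\zeta$, then $|v|\ge\varrho u/(8\zeta)=Ku/\xi$.
- If $t_0>2\zeta$, then $(1+\beta)^2/(4|v|)\le\varrho^2\eta/(16K)$, and so $|v|\ge Ku^2/\eta$.

This proves (2).

**Step 4. Repeated squaring.** We show by induction that

$$|\theta_k|\ge\eta^{1-2^{k-1}}.\tag{3}$$

For $k=2$ this follows from (2), since $\xi\le\eta$.

Let $k\ge3$. The first two coordinates of $f_k$ and $f_{k-1}$ have determinant $\pm2/c$, so $\sin\angle(w_k,w_{k-1})\ge2/(7c)$. By (2), $\sin\angle(\theta_{k-1},w_{k-1})\le1/K$. Therefore the component of $\theta_{k-1}$ orthogonal to $w_k$ has norm at least $|\theta_{k-1}|/(4c)$.

The two vectors $\theta_k$ and $\theta_k-\theta_{k-1}$ differ by $\theta_{k-1}$. So one of them, call it $v$, has $u\ge|\theta_{k-1}|/(8c)$. By (2), $|v|\ge2|\theta_{k-1}|$, and then

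$$|\theta_k|\ge|v|/2\ge\min\big\{|\theta_{k-1}|/\xi,\ |\theta_{k-1}|^2/\eta\big\}.$$

Since $\xi\le\eta^{2^{k-2}}$, this completes the induction.

For $k=c$, (3) reads $\eta/|\theta_c|\le\xi^2$. Applying (2) to $v=\theta_c$ gives $u/|v|\le\xi/\sqrt K$, which implies (1).

**Step 5. Counting the learner's outputs.** Let $d'=d-2\ge d/3$. By comparing volumes, $\Omega$ contains a set $\Omega_0$ of at least $(2N)^{d'}$ points at mutual distance at least $1/(4c^2N)$. For distinct $\omega,\omega'\in\Omega_0$, the sine of the angle between the corresponding vectors $f_c$ is at least

$$\frac{\sqrt5\,|\omega-\omega'|}{7}>\frac{2\xi}{11c}.$$

By (1), any one parameter has excess risk at most $\epsilon_0$ for at most one $\omega\in\Omega_0$.

We couple all the instances. The law of the label given $x$ and $y\ne c$ does not depend on $\omega$. For each pool point, draw $y'$ from this law and an independent uniform $\nu\in(0,1)$. Let the label be $c$ if $\nu\le h_c(x,\theta^\omega)$, and $y'$ otherwise.

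Fix the pool, these variables and the learner's randomness. Each label now records whether $\omega$ lies in a fixed affine halfspace. At most $n$ halfspaces in $\mathbb R^{d'}$ produce at most

$$\sum_{i\le d'}\binom ni\le(en/d')^{d'}\le(9n/d)^{d'}$$

membership patterns. So $r$ rounds have at most $(9n/d)^{rd'}$ outcomes. Likewise, the whole pool has at most $(9m/d)^{d'}$ labelings.

As $\omega$ varies, the learner thus has at most $N^{d'}$ outputs. Its excess risk exceeds $\epsilon_0$ on at least half of $\Omega_0$. Averaging over the fixed randomness gives $\mathcal R\ge\epsilon_0/2$. ∎

## B Proof of Proposition 3

We use Assouad's method [13]. Let $\theta^*_c=\omega\in\{\pm a\}^d$ and let the other vectors be zero. Here $a^2=1/(C'n\log m)$ for a large constant $C'$, so that $|\omega|\le1$. Write $\psi_\omega$ for the function $h_c(\cdot,\theta^*)$.

Restricting to points whose projection on $\mathrm{span}(\omega,\omega')$ has norm at most $1$ shows that

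$$\|\psi_\omega-\psi_{\omega'}\|_{L^2(p)}^2\ge|\omega-\omega'|^2/C.$$

Let $\psi_{\widehat\omega}$ be the member of the family closest to $h_c(\cdot,\widehat\theta)$ in $L^2(p)$. Pinsker's inequality and the triangle inequality give $R(\widehat\theta)\ge|\widehat\omega-\omega|^2/C$.

The KL divergence between the label laws at $x$ under $\omega$ and under $\omega$ with coordinate $j$ flipped is at most $(2ax_j)^2/8$. By the chain rule, the corresponding divergences between the laws of all observations sum over $j$ to at most

$$\tfrac12a^2n\,\mathbb E\max_{x\in\text{pool}}|x|^2\le Ca^2nd\log m\le d/8 .$$

The average total variation distance between neighboring instances is therefore at most $1/4$. For uniform $\omega$, the vector $\widehat\omega$ then has at least $3d/8$ wrong signs in expectation. Thus $\mathcal R\ge a^2d/C$. ∎

## C Proofs of Section 4

### C.1 Supporting tools

Lemmas 6 and 7 and Proposition 9 each involve at most two parameters and a compression. All quantities in them depend on $x$ only through its projection on the span $V$ of the differences of these parameters. In their proofs we work in $V$, where $\dim V\le2c$.

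For $C_0$ large, $e^{-\Lambda}\le m^{-20}$. In $V$ we also have

$$\mathbb E\big[(1+|x|)\mathbf 1_{\{|x|>\Lambda\}}\big]\le m^{-20},\qquad p(\Lambda S)\le\Lambda^{2c}p(S).\tag{4}$$

The second inequality holds because the density decreases along rays.

The formulas $h_i=e^{-g_i}/\sum_je^{-g_j}$ and $e^{-g_i}=h_i/\max_jh_j$ have denominators at least $1$ and $1/c$. So the vectors $h$ and $e^{-g}$ are $C$-Lipschitz functions of each other. We use two consequences.

First, $e^{-g_i(x,\theta)}$ is the $\Lambda$-th power of $e^{-g_i(x/\Lambda,\theta)}$. Hence

$$\mathrm{TV}_x(\theta,\theta')\le C\Lambda\,\mathrm{TV}_{x/\Lambda}(\theta,\theta').\tag{5}$$

Second, suppose that $|\theta_{ij}\cdot z|\le\kappa|\theta_{ij}\cdot x|$ for all $i,j$, where $\kappa\le1/2$. Passing from $x$ to $x+z$ preserves the most likely class and changes each $e^{-g_i}$ by at most $\kappa g_ie^{-g_i/2}\le\kappa$. Hence

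$$|h_i(x+z,\theta)-h_i(x,\theta)|\le C\kappa.\tag{6}$$

The constants in (5) and (6) do not depend on $C_0$.

### C.2 Proof of Lemma 6

**Part 1.** Take $V=\mathrm{span}\{\theta_{ij}\}$ and $k=\dim V$. If $k=0$, then $\mu_\theta\equiv1$ and the claim is trivial. Otherwise, divide the cube $[-1,1]^k$ into at most $C$ simplices, on each of which no form $\theta_{ij}\cdot x$ changes sign.

Let $S$ be one of them, with vertices $v_0,\dots,v_k$, and let $x=\sum_l\alpha_lv_l\in S$. Suppose that $\alpha_0$ is the largest barycentric coordinate; the other $k$ cases are the same. Consider the points

$$z=\sum_{l\ge1}\beta_l(v_l-v_0),\qquad|\beta_l|\le\alpha_l/k.$$

For every $l\ge0$, the coefficient of $v_l$ in $z$ has absolute value at most $\alpha_l$. So $z$ lies in the cube, and

$$|\theta_{ij}\cdot z|\le\sum_l\alpha_l|\theta_{ij}\cdot v_l|=|\theta_{ij}\cdot x|.$$

It follows that $\mu_\theta(x)\ge C^{-1}\mathrm{vol}(S)\prod_{l\ge1}\alpha_l$.

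The part of $[0,1]^k$ where the product of the coordinates is at most $t$ has volume at most $Ct(1+\log_+(1/t))^{k-1}$. Taking $t=Cs/\mathrm{vol}(S)$ gives $\mathrm{vol}\{x\in S:\mu_\theta(x)\le s\}\lesssim s$. Sum over the simplices. Since $\mu_\theta(x/\Lambda)\le\mu_\theta(x)$, the claim follows from (4).

**Part 2.** By (4) we may assume $|x|\le\Lambda$. Let $x'=x/\Lambda$. By (5), there is a class $i$ with

$$h_i(x',\theta')\le h_i(x',\theta)-2\tau',\qquad\tau'=\tau/(C\Lambda).$$

The symmetric set

$$M=\{z\in V:|z|\le\Lambda,\ |\theta_{jl}\cdot z|\le|\theta_{jl}\cdot x|\text{ for all }j,l\}$$

has volume at least $p(M)\ge\mu_\theta(x)-m^{-20}$. By (6), we can choose $\kappa=\tau'/C\le1/2$ so that $h_i(x'+z,\theta)\ge h_i(x',\theta)-\tau'$ for all $z\in(\kappa/\Lambda)M$.

The function $h_i(\cdot,\theta')$ is log-concave. So at one of the two points $x'\pm z$ it is at most $h_i(x',\theta')$. Hence $\mathrm{TV}\ge\tau'$ on at least half of $x'+(\kappa/\Lambda)M$. This set lies in the ball of radius $2$, so

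$$\mathrm{dis}_{\tau'}(\theta,\theta')\ge C^{-1}(\kappa/\Lambda)^{2c}\big(\mu_\theta(x)-m^{-20}\big).$$

For $C_0$ large, $\tau'\ge4\tau/\Lambda^2$ and $C(\Lambda/\kappa)^{2c}\le(\Lambda^3/\tau)^{2c}$. ∎

### C.3 Proofs of Lemma 7 and Corollary 8

**Step 1. Construction.** Build a minimum spanning tree of $\theta_1,\dots,\theta_c$ by Kruskal's algorithm, and write $|e|$ for the length of an edge. Write $e'\prec e$ if $e'\ne e$ lies in the cluster created when $e$ is added. In that case $|e'|\le|e|$. The edges above a given edge form a chain. The *height* $H(e)$ is the largest number of edges in a chain with top element $e$.

With the convention $G_k/0=\infty$, define for $H(e)\le c-2$

$$\lambda_e=\max_{f\succeq e,\ H(f)\le c-2}\ \min\{1,\ G_{H(f)}/|f|\}.$$

Only the last edge can have height $c-1$. If it does, all edges form a chain, and the last edge attaches a single class, which we call $o$. For this edge define

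$$\lambda_e=\min\{\lambda_{e^-},\ G_{c-1}/|e|\},$$

where $e^-$ is the preceding edge, and $\lambda_{e^-}=1$ if $c=2$. If no edge has height $c-1$, let $o$ be any class.

Obtain $\bar\theta$ by multiplying each edge vector by $\lambda_e$. We have $\lambda_e|e|\le G_{c-2}$ when $H(e)\le c-2$, and $\lambda_e|e|\le G_{c-1}$ always. This proves property 2.

**Step 2. Pairs.** By construction, $e'\prec e$ implies $\lambda_{e'}\ge\lambda_e$. We claim that whenever $\lambda_e<1$ there is $1\le k\le c-1$ such that

$$\lambda_e|e|\ge G_k,\qquad\lambda_{e'}|e'|\le G_{k-1}\ \text{ for all }e'\prec e\text{ with }\lambda_{e'}>\lambda_e .\tag{7}$$

If $H(e)\le c-2$, take $k=H(e)$. The first inequality follows from the term $f=e$ in the maximum. If $\lambda_{e'}>\lambda_e$, the maximum defining $\lambda_{e'}$ is attained at some $f\prec e$. Then $\lambda_{e'}|e'|\le G_{H(f)}\le G_{k-1}$.

If $H(e)=c-1$ and $\lambda_e|e|=G_{c-1}$, take $k=c-1$. In the remaining case $\lambda_e=\lambda_{e^-}$, and the value of $k$ for $e^-$ also works for $e$.

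Given distinct $i,j$, let $e$ be the edge that first places them in one cluster. Then $|\theta_{ij}|\ge|e|$, and the tree path from $i$ to $j$ uses only edges $e'\preceq e$. If $\lambda_e=1$, the path is unchanged. Otherwise $\bar\theta_{ij}-\lambda_e\theta_{ij}$ is a sum of edge vectors with coefficients $\pm(\lambda_{e'}-\lambda_e)$. Now (7) gives property 1 with $\lambda=\lambda_e$.

**Step 3. Slabs.** For an unchanged pair, let $S_{ij}=\emptyset$. For any other pair, with $\lambda$ and $k$ as in property 1, let

$$S_{ij}=\{x:|x|\le\Lambda,\ |\lambda\theta_{ij}\cdot x|\le2c\Lambda G_{k-1}\}.$$

This set has measure at most $2c\Lambda G_{k-1}/G_k=2c\Lambda\epsilon/G_{k-1}$. On it, $|\bar\theta_{ij}\cdot x|\le3c\Lambda G_{k-1}$. Thus

$$p(S_{ij})\lesssim\epsilon,\qquad\mathbb E\big[|\bar\theta_{ij}\cdot x|\mathbf 1_{S_{ij}}\big]\lesssim\epsilon.\tag{8}$$

Suppose $|x|\le\Lambda$ and $x\notin S_{ij}$. Then $\theta_{ij}\cdot x$ and $\bar\theta_{ij}\cdot x$ are either equal, or have the same sign and absolute values at least $\Lambda$. In both cases

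$$|\theta_{ij}\cdot x|\ge\tfrac23|\bar\theta_{ij}\cdot x|.\tag{9}$$

If $x$ avoids all the slabs, the two parameters have a common most likely class, and their values of $e^{-g_i}$ differ by at most $e^{-\Lambda}$. Together with (4) and (8), this proves property 3. ∎

For Corollary 8, take $\epsilon=m^{-6}$ and normalize $\bar\theta_1=0$. By property 2, $\bar\theta$ lies in a ball of radius $m^C$ in $\mathbb R^{d(c-1)}$. Let $\Theta$ be a minimal $m^{-6}$-net of this ball. The claim follows from property 3 and the bound $\mathbb E\,\mathrm{TV}_x(\theta,\theta')\le C\max_i|\theta_i-\theta_i'|$. ∎

### C.4 Proof of Proposition 9

Let $D=G_{c-2}$. Then $D=\epsilon/\delta\ge1$ and $G_{c-1}=D/\delta\le m^2$. Stars and bars denote quantities evaluated at $\theta^*$ and $\bar\theta$.

**Step 1. A plausible class has a moderate gap.** We prove that

$$|x|\le\Lambda\ \text{ and }\ g_i^*(x)\le\Lambda\quad\Longrightarrow\quad\bar g_i(x)\le CJD\Lambda.\tag{10}$$

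Take $o$ from Lemma 7, fix a class $j_0\ne o$, and put $v=\bar\theta_{oj_0}$. Then $|v|\le cD/\delta$. For each $l\ne o$, there is $\lambda_l\in(0,1]$ such that

$$|\bar\theta_{ol}-v|\le cD,\qquad|\lambda_l\theta_{ol}-v|\le2cD .$$

We first show that

$$|x|\le\Lambda\ \text{ and }\ \theta^*_{oj}\cdot x\le\Lambda\text{ for some }j\ne o\quad\Longrightarrow\quad v\cdot x\le CJD\Lambda.\tag{11}$$

Let $x'=x/(2\Lambda)$ and $t=v\cdot x'$. We may assume $t\ge8cD$. The symmetric set

$$M=\{z\in V:|z|\le1/2,\ |v\cdot z|\le t/2\}$$

has volume at least $t/(C|v|)$. For $z\in M$ and $l\ne o$,

$$\lambda_l\theta_{ol}\cdot(x'+z)\ge t/2-2cD\ge2c.$$

Hence $h_o(x'+z,\theta)\ge0.9$. On the other hand, at least half of $M$ satisfies $\theta^*_{oj}\cdot z\le0$. There $h_o^*(x'+z)\le(1+e^{-1/2})^{-1}<0.63$.

It follows that $J\delta\ge\mathrm{dis}_{1/(4c)}(\theta,\theta^*)\ge t/(C|v|)$. So $t\le CJD$, which proves (11).

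We deduce (10). If $i\ne o$, apply (11) with $j=i$ to bound $\bar\theta_{oi}\cdot x$. All other values $\bar\theta_{li}\cdot x$ are at most $cD\Lambda$. If $i=o$, apply (11) to $-x$ to bound every $\bar\theta_{lo}\cdot x$.

**Step 2. Reduction to large gaps.** We use the elementary inequality

$$t\log t-t+1\le C(1+\log_+t)(\sqrt t-1)^2\qquad(t\ge0).\tag{12}$$

Apply it to $t=h_i^*/\bar h_i\le ce^{\bar g_i}$, multiply by $\bar h_i$ and sum over $i$. When $\bar g_i>\Lambda^2$, bound $(\sqrt{h_i^*}-\sqrt{\bar h_i})^2$ by $h_i^*+e^{-\bar g_i}$. This gives

$$R(\bar\theta)\le C\Lambda^2\,\mathbb E\,\mathrm{He}_x(\bar\theta,\theta^*)+C\sum_i\mathbb E\big[h_i^*\bar g_i\mathbf 1_{\{\bar g_i>\Lambda^2\}}\big]+Cm^{-20}.$$

By Lemma 7(3), the first term is $\lesssim\mathbb E\,\mathrm{He}_x(\theta,\theta^*)+\epsilon$.

**Step 3. Large gaps.** Fix $i$. Since $\bar g_i\le cm^2|x|$, the points with $|x|>\Lambda$ or $g_i^*>\Lambda$ contribute $\lesssim m^{-18}$ to the sum.

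At any other point with $\bar g_i>\Lambda^2$, choose $j$ with $\bar g_i=\bar\theta_{ji}\cdot x$. By (8), the points that lie in $S_{ij}$ for their chosen $j$ contribute $\lesssim\epsilon$.

At the remaining points, (9) gives $g_i(x,\theta)\ge2\Lambda^2/3$. Therefore

$$h_i(x/\Lambda,\theta)\le e^{-2\Lambda/3},\qquad h_i(x/\Lambda,\theta^*)\ge\frac1{ec},$$

and so $\mathrm{TV}_{x/\Lambda}(\theta,\theta^*)\ge1/(4c)$. By (4), these points have measure at most $\Lambda^{2c}J\delta$. By (10), they contribute $\lesssim J^2D\delta=J^2\epsilon$. ∎

### C.5 Proof of Theorem 5

If $n<r$, the claim follows from $R(0)\le\log c$. Assume $n\ge r$.

**Step 1. Reduction to $\Theta$.** By Lemma 7(2), the output always has excess risk at most $Cm^2$. Events of probability $\lesssim m^{-4}$ can therefore be discarded.

Choose $\theta^\circ\in\Theta$ for $\theta^*$ by Corollary 8. The labels of the whole pool under $\theta^*$ and $\theta^\circ$ can be coupled to agree except with probability $\lesssim m^{-5}$. So we analyze the algorithm with labels drawn from $\theta^\circ$.

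**Step 2. The likelihood bound.** We use the standard exponential-moment argument (see [14]). Let $b_u$ be the number of labels in round $u$. Given the past and $b_u$, the labeled points of that round are independent with law $p(\cdot\mid A_u)$.

Let $\ell_u(\theta)$ be their log-likelihood ratio of $\theta$ against $\theta^\circ$, and let $\chi_u(\theta)=\mathbb E[\mathrm{He}_x(\theta,\theta^\circ)\mid x\in A_u]$. Conditionally,

$$\mathbb E\,e^{\ell_u(\theta)/2}=(1-\chi_u(\theta)/2)^{b_u}\le e^{-b_u\chi_u(\theta)/2}.$$

By Markov's inequality and a union bound, with probability at least $1-m^{-4}$,

$$\ell_u(\theta)\le-b_u\chi_u(\theta)+2\log(r|\Theta|m^4)\qquad\text{for all }u\le r,\ \theta\in\Theta.$$

Since $\sum_{u\le t}\ell_u(\theta^{(t)})\ge0$, we obtain $b_u\chi_u(\theta^{(t)})\le Cd\log m$ for all $u\le t$.

If $p(A_u)\ge C(\log m)/m$, Chernoff's bound gives $b_u\ge C^{-1}\min\{n,\,m\,p(A_u)\}$ except with probability $m^{-4}$. If $p(A_u)$ is smaller, we use $\mathrm{He}_x\le2$. In both cases, $\theta=\theta^{(t)}$ satisfies

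$$\mathbb E\big[\mathrm{He}_x(\theta,\theta^\circ)\mathbf 1_{A_u}\big]\le C\log m\,\Big(\frac dn\,p(A_u)+\frac dm\Big)\qquad\text{for all }u\le t.\tag{13}$$

Let $\mathcal V_t$ be the set of all $\theta\in\Theta$ satisfying (13). These sets decrease with $t$, and $\mathcal V_t$ contains both $\theta^{(t)}$ and $\theta^\circ$.

**Step 3. Progress in each round.** Let $\tau_t=\Lambda^{-2(r-t+1)}$. We show by induction that

$$\mathrm{dis}_{\tau_t}(\theta,\theta^\circ)\lesssim\delta_t\qquad\text{for all }\theta\in\mathcal V_t.\tag{14}$$

For $t=1$, this follows from (13) and Markov's inequality.

Assume (14) for some $t<r$. Then every $\theta\in\mathcal V_t$ satisfies $\mathrm{dis}_{2\tau_t}(\theta^{(t)},\theta)\lesssim\delta_t$. Apply Lemma 6(2) with $\tau=\tau_{t+1}/2$. It gives a constant $C_t$ such that, for each $\theta\in\mathcal V_t$ and outside a set of measure $m^{-20}$,

$$\mathrm{TV}_x(\theta^{(t)},\theta)\ge\tau_{t+1}/2\quad\Longrightarrow\quad\mu_{\theta^{(t)}}(x)\le\Lambda^{C_t}\delta_t .$$

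This is the constant used in Algorithm 1. It depends only on $c$, $r$ and the previously chosen $C_1,\dots,C_{t-1}$.

Now let $\theta\in\mathcal V_{t+1}$, and apply the implication to both $\theta$ and $\theta^\circ$. The set where $\mathrm{TV}_x(\theta,\theta^\circ)\ge\tau_{t+1}$ lies in $A_{t+1}$, up to measure $2m^{-20}$. Lemma 6(1) gives $p(A_{t+1})\lesssim\delta_t$. By (13) and Markov's inequality,

$$\mathrm{dis}_{\tau_{t+1}}(\theta,\theta^\circ)\lesssim\frac dn\,\delta_t+\frac dm\le2\delta_{t+1}.$$

This completes the induction.

**Step 4. Conclusion.** Combine (13) for $u=1$, (14) for $t=r$, and the choice of $\theta^\circ$. Since $\tau_r\le1/(8c)$, we get

$$\mathbb E\,\mathrm{He}_x(\theta^{(r)},\theta^*)\lesssim d/n,\qquad\mathrm{dis}_{1/(4c)}(\theta^{(r)},\theta^*)\lesssim\delta .$$

Proposition 9 with $J=\Lambda^C$ proves the theorem. ∎

**Remark.** Take $m=n$ and $r=1$, and predict with the smoothed probabilities $(1-1/n)\,h_i(x,\theta^{(1)})+1/(cn)$ instead of compressing. Every likelihood ratio in (12) is then at most $cn$, and smoothing changes the prediction by at most $1/n$ in total variation. Steps 1 and 2 give expected excess risk $\lesssim d/n$. This is the improper rate quoted in §3.
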